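# Reference Distance Estimator by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given for Li's theorem on the reference distance estimator (RDE), the linear classifier with weights $P(r|j)-P(r)$. By that theorem, an informative reference feature $r$ that is conditionally independent of each feature $j$ ranks the examples as the true label would, up to orientation. The proof checks the weight formula on the two class labels, with one cancellation each, and then averages. No product is expanded or factored. Without conditional independence, the same average gives both of Li's general bounds on the distance to the fully supervised RDE, with their exact constants and with no auxiliary lemma. It also shows that a third bound of Li needs a change of sign, which an eight-point example confirms.

## 1 Introduction

Many semi-supervised methods [1] let an observed feature stand in for the missing label. Co-training [2] and surrogate learning [3] justify this by conditional independence given the class. Li [4] analyzed the idea for the RDE. His main result (Theorem 1 and Corollary 1) is an exact formula for the classifier under conditional independence, and his Theorem 2 bounds the error of that formula in general.

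The underlying fact has a long history. Reichenbach [5] factored the covariance of two events that are independent given a third event and given its complement (see also [6]). The same factorization is used to rank predictors without labels [7]. Equivalently, $P(r|j)$ is an affine function of $P(y|j)$, as in Li's later paper [8] and in work on noisy labels [9]. The version with dependence terms goes back to Yule [10].

How much calculation does Li's theorem need? The routes above first derive a product formula and then identify its factors with Li's imbalance coefficients $I(r)$ and $I(j)$. But $I(j)$ is itself an average: it is the mean, given $j$, of the label coded as $1$ and $-\alpha$, where $\alpha$ is the class odds. Under conditional independence, $P(r|j)$ is an average with the same weights. An affine relation between the two therefore has to be checked only on the two labels.

The following sections apply this observation in three settings: 1) conditional independence; 2) arbitrary dependence; 3) dependence with the same sign in both classes. The theorems are numbered as in [4], and the proofs use no cited result.

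## 2 Reference Distance Estimator

Each example $i$ has a probability $P(i)$, a class $y$ or $\bar y$, and a vector $\mathbf{x_i}$ of features $x_{ij}\in\{0,1\}$. A Boolean feature is identified with the event that it occurs, so $P(j)=\sum_i P(i)x_{ij}$. The RDE with Boolean reference feature $r$ is

$$f(\mathbf{x_i},r)=\sum_j\big(P(r|j)-P(r)\big)x_{ij}. \tag{1}$$

The choices $r=y$ and $r=\bar y$ give the *semi-perfect* RDEs. As the definitions require, $P(y)$, $P(\bar y)$, $P(r)$ and all $P(j)$ are positive. Joint probabilities may vanish. The letter $l$ ranges over $\{y,\bar y\}$.

### 2.1 Theoretical Analysis

#### 2.1.1 The conditionally independent case

Put $\alpha=P(y)/P(\bar y)$, so that $1+1/\alpha=1/P(y)$ and $1+\alpha=1/P(\bar y)$. The *feature imbalance coefficient* is

$$I(j)=\frac{P(j,y)-\alpha P(j,\bar y)}{P(j)}=P(y|j)-\alpha P(\bar y|j), \tag{2}$$

and $I(r)$ is defined in the same way.

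**Theorem 1.** *Suppose that $P(j,r|l)=P(j|l)P(r|l)$ for every $j$ and both classes $l$. Then, for every $i$,*

$$f(\mathbf{x_i},r)=\frac{P(r)I(r)}{\alpha}\sum_j I(j)x_{ij}. \tag{3}$$

**Proof:** Let $c=P(r)I(r)/\alpha=P(r,y)/\alpha-P(r,\bar y)$. Since $P(r)=P(r,y)+P(r,\bar y)$,

$$\begin{aligned}P(r)+c&=(1+1/\alpha)P(r,y)=P(r|y),\\ P(r)-\alpha c&=(1+\alpha)P(r,\bar y)=P(r|\bar y).\end{aligned} \tag{4}$$

Average these two lines with weights $P(y|j)$ and $P(\bar y|j)$:

$$P(r)+cI(j)=\sum_l P(l|j)P(r|l). \tag{5}$$

The hypothesis, multiplied by $P(l)/P(j)$, reads $P(r,l|j)=P(l|j)P(r|l)$. So the right side of (5) is $P(r|j)$, and the weight of $j$ in Formula (1) is $cI(j)$. ∎

The hypothesis enters only in the last step. Formulas (4) and (5) hold for every reference feature.

**Corollary 1.** *Under the hypothesis of Theorem 1, suppose that $I(r)\neq0$. Then:*

1) *for every $i$,*

$$\frac{f(\mathbf{x_i},r)}{P(r)I(r)}=\frac{(1+\alpha)f(\mathbf{x_i},y)}{\alpha}=-\frac{(1+\alpha)f(\mathbf{x_i},\bar y)}{\alpha}=\frac1\alpha\sum_j I(j)x_{ij}; \tag{6}$$

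2) *the ROC curve of $f(\mathbf{x},r)$ is that of $f(\mathbf{x},y)$ if $I(r)>0$, and that of $f(\mathbf{x},\bar y)$ if $I(r)<0$.*

**Proof:** Since $P(y|j)+P(\bar y|j)=1$, Formula (2) gives

$$P(y|j)=\frac{\alpha+I(j)}{1+\alpha},\qquad P(\bar y|j)=\frac{1-I(j)}{1+\alpha}. \tag{7}$$

Subtracting $P(y)=\alpha/(1+\alpha)$ and $P(\bar y)=1/(1+\alpha)$ gives the semi-perfect weights, so

$$f(\mathbf{x_i},y)=-f(\mathbf{x_i},\bar y)=\frac1{1+\alpha}\sum_j I(j)x_{ij}. \tag{8}$$

Together with (3), this proves (6). Thus $f(\mathbf{x},r)$ is a positive multiple of the semi-perfect RDE named in part 2. Positive scaling preserves the order of the scores, including ties, and hence the ROC curve. ∎

Formulas (7) and (8) do not involve $r$, so they too remain available when the hypothesis is dropped.

#### 2.1.2 The general case

For $I(r)\ne0$, Li measures the failure of Formula (6) by

$$Dist=\sum_i P(i)\left|\frac{f(\mathbf{x_i},r)}{P(r)I(r)}-\frac{(1+\alpha)f(\mathbf{x_i},y)}{\alpha}\right|. \tag{9}$$

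His *conditional dependence coefficient* is

$$D(j,r|l)=\frac{P(j,r|l)}{P(j|l)P(r|l)}-1,$$

with $D(j,r|l)=0$ when the denominator vanishes. In that event $P(j,r|l)=0$ as well, so $P(j,r|l)=P(j|l)P(r|l)\big(1+D(j,r|l)\big)$ always holds.

**Theorem 2.** *Let $I(r)\neq0$, and abbreviate*

$$A_j=\frac{\alpha+I(r)}{\alpha}\,|D(j,r|y)|,\qquad B_j=(1-I(r))\,|D(j,r|\bar y)|.$$

*Then*

$$Dist\le\frac1{|I(r)|}\sum_j P(j)\left(\frac{\alpha+I(j)}{1+\alpha}A_j+\frac{1-I(j)}{1+\alpha}B_j\right) \tag{10}$$

$$\le\frac1{|I(r)|}\sum_j P(j)\max(A_j,B_j). \tag{11}$$

**Proof:** The last step in the proof of Theorem 1 now gives $P(r|j)=\sum_l P(l|j)P(r|l)\big(1+D(j,r|l)\big)$. Subtract Formula (5) and divide by $P(r)$:

$$e_j:=\frac{P(r|j)}{P(r)}-1-\frac{I(r)I(j)}{\alpha}=\sum_l P(l|j)\,\frac{P(r|l)}{P(r)}\,D(j,r|l). \tag{12}$$

By (1) and (8), the expression inside the absolute value in (9) is $\sum_j e_jx_{ij}/I(r)$. The triangle inequality and $\sum_iP(i)x_{ij}=P(j)$ yield

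$$Dist\le\frac1{|I(r)|}\sum_j P(j)|e_j|. \tag{13}$$

By (4), the two nonnegative ratios $P(r|l)/P(r)$ in (12) are $(\alpha+I(r))/\alpha$ and $1-I(r)$. Hence

$$|e_j|\le P(y|j)A_j+P(\bar y|j)B_j\le\max(A_j,B_j).$$

Inserting this in (13), with the weights written as in (7), gives (10) and (11). ∎

The proof explains the coefficients in Li's bounds. The error in each weight is an average of two errors, one from each class. Formula (10) averages their absolute values, and Formula (11) keeps the larger one.

Li's third bound is expressed through the quantities $L_j=P(j,r)/(P(j)P(r))-1$, which need no labels. Its corrected form follows from the same identity.

**Theorem 3 (corrected).** *Let $I(r)\ne0$, and suppose that $D(j,r|y)D(j,r|\bar y)\ge0$ for every $j$. Choose $s_j\in\{1,-1\}$ with $s_jD(j,r|l)\ge0$ for both classes $l$. Then*

$$Dist\le\frac1{|I(r)|}\sum_jP(j)|L_j|-M,\qquad M=\frac{\operatorname{sign}I(r)}{\alpha}\sum_j s_jP(j)I(j). \tag{14}$$

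**Proof:** By Formula (12), $|e_j|=s_je_j\le|L_j|-s_jI(r)I(j)/\alpha$. Insert this in (13). ∎

The statement in [4] has $+M$ in place of $-M$, and Section 3 shows that it fails in that form. It also takes $s_j=1$ whenever $D(j,r|y)\ge0$, whereas the argument needs $s_j=-1$ when $D(j,r|y)=0>D(j,r|\bar y)$. Li's selection algorithm uses only the first term of (14), so neither correction changes it.

### 2.2 Comparison with Earlier Proofs

Li proves Theorem 1 by expanding $P(j)P(r)$ into four products of joint probabilities, combining them with two further products, and factoring the result. His later proof of the affine relation [8] also expands a product of joint probabilities and collects terms.

The shortest earlier route known to us is the standard noisy-label argument (cf. [9]). It expands both $P(r|j)$ and $P(r)$ over the classes, subtracts, and factors, obtaining

$$P(r|j)-P(r)=\big(P(r|y)-P(r|\bar y)\big)\big(P(y|j)-P(y)\big).$$

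To reach Formula (3), it must then convert the first factor into $I(r)$ and the second into $I(j)$. The present proof shares the expansion of $P(r|j)$, but the two cancellations in (4) replace the factorization and both conversions. This saving is modest, since that argument is already short.

The saving is larger for Theorem 2. In [4] it rests on Lemma 1, an identity equivalent to (12). That lemma is verified by a new calculation, followed by a separate treatment of four ways in which a denominator can vanish. One could instead derive Yule's covariance decomposition [10] and translate each of its terms into $I$ and $D$. Here (12) comes from (5) by one subtraction, vanishing denominators need no separate calculation, and the constants are read from (4) and (7).

The ingredients are classical. Coding the label as $1$ and $-\alpha$ is, up to scale, Fisher's centered coding of two classes [11]. Formula (4) is the regression of $r$ on this coding, which is the two-class case of Lancaster's expansion [12]. The contribution here is only their use to organize the proofs of Li's results.

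## 3 Example

Take eight equally likely examples with one ordinary feature $j$ and a reference feature $r$, distributed as in Table 1.

Table 1: Number of examples for each class and each value of $(r,j)$.

| Class | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $y$ | 1 | 2 | 0 | 1 |
| $\bar y$ | 1 | 0 | 2 | 1 |

Here $\alpha=1$, $P(r)=P(j)=1/2$, $I(r)=1/2$, $I(j)=-1/2$ and $L_j=0$. In each class

$$D(j,r|l)=\frac{1/4}{(1/4)(3/4)}-1=\frac13,$$

so the hypothesis of Theorem 3 holds, with $s_j=1$ and $M=-1/4$ under either convention. The classifiers are $f(\mathbf{x_i},r)=0$ and $f(\mathbf{x_i},y)=-x_{ij}/4$, which gives $Dist=1/4$.

The bound with $+M$ would therefore assert that $1/4\le-1/4$, while Formula (14) holds with equality. Since $A_j=1/2$ and $B_j=1/6$, Formula (10) is also an equality in this example.

## 4 Conclusions

The exact formula for the RDE, the equality of ROC curves and both general distance bounds follow, at their original strength, from averaging the two lines of Formula (4). The same step corrects the third bound. Two directions remain outside this note:

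1) Treating more than two classes. Averaging over the label is still possible, but one imbalance coefficient no longer determines all the probabilities $P(l|j)$.

2) Passing from $Dist$ to a bound on the loss of AUC. This calls for an assumption on the separation of scores, because a small change of weights can reorder examples that are nearly tied.

## References

[1] O. Chapelle, B. Schölkopf and A. Zien, editors. *Semi-Supervised Learning*. MIT Press, 2006.

[2] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[3] S. Veeramachaneni and R. Kondadadi. Surrogate learning: an approach for semi-supervised classification. arXiv:0809.4632, 2008.

[4] Y. Li. Reference distance estimator. arXiv:1308.3818, 2013.

[5] H. Reichenbach. *The Direction of Time*. University of California Press, 1956, p. 160.

[6] V. Chvátal, F. Matúš and Y. Zwólš. Patterns of conjunctive forks. arXiv:1608.03949, 2016, Section 3.2.

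[7] F. Parisi, F. Strino, B. Nadler and Y. Kluger. Ranking and combining multiple predictors without labeled data. arXiv:1303.3257, 2013, Lemma 1.

[8] Y. Li. Learning features from co-occurrences: a theoretical analysis. arXiv:1707.04218, 2017, Theorem 1.

[9] A. K. Menon, B. van Rooyen, C. S. Ong and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

[10] G. U. Yule. Notes on the theory of association of attributes in statistics. *Biometrika* 2:121–134, 1903.

[11] R. A. Fisher. The use of multiple measurements in taxonomic problems. *Annals of Eugenics* 7:179–188, 1936.

[12] H. O. Lancaster. The structure of bivariate distributions. *Annals of Mathematical Statistics* 29:719–736, 1958.
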